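# Finite populations with many attributes: sharp bounds and the shortest valid intervals for conditional parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional parameter describes a set of units whose attributes are held fixed. In fixed dimension it is easier to infer than its super-population counterpart. We show that this comparison reverses once the number $p$ of attributes exceeds $\sqrt n$, and we determine what can still be learned.

We study the least-squares coefficient of a random treatment, adjusted for $p$ fixed controls, with no model for the conditional means. For every design and every bounded nondegenerate law, we find an interval, typically of width of order $p/n$, that valid confidence intervals must contain up to $O(n^{-1/2})$. Its endpoints are determined by one Bayesian persuasion problem per unit. We construct a cross-fitted confidence interval that is valid in finite samples. It attains the bound whenever a distributional regression is consistent, at any rate. Under a Gaussian linear model the unavoidable half-width is $p/(2\sqrt n)$ standard errors. The bounds persist for i.i.d. attributes and for transfer to new populations. If the conditional means are polynomials of degree $k$, the minimax rate is $n^{-1/2}+(p/n)\min(1,p^{k/2}/n)$, while the super-population coefficient remains root-$n$ estimable.

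## 1 Introduction

An analyst who cares about a specific group of units can hold their attributes fixed and treat only the remaining variation as random. Consider a hospital that regresses an outcome $Y$ on a treatment $T$ and on $p$ recorded characteristics of its $n$ patients. It does not believe the linear model. Its target is the coefficient that fits best on average over repetitions with these same patients. This is a *conditional parameter*.

Abadie et al. (2014) and Jin and Rothenhäusler (2024) showed that this choice of target is rewarded. Confidence intervals become shorter than those for the super-population, and they can be made valid given the attributes. Their theory takes $p$ to be fixed. A hospital, however, may adjust for hundreds of diagnosis codes. Does the advantage survive, and if not, what is the best possible inference?

Part of the residual variation is a fixed function of the attributes, and part is noise. The data cannot reliably separate the two. In fixed dimension the split affects only the standard error. With many controls it moves the parameter itself.

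**Example 1 (Two coins).** Let all $T_i$ and $Y_i$ be independent fair signs. The conditional parameter is zero. Now consider a second hospital. For a random half of its patients, the attributes fix the pair $(T_i,Y_i)$ at $(1,-1)$ or $(-1,1)$, with equal frequency. For the other half, one coin determines $T_i=Y_i$. The data have the same law in both hospitals. Yet the conditional parameter of the second is $p/(2n-p)+O_P(n^{-1/2})$, whatever the controls are. A valid interval must reach this value and, by symmetry, its negative. We will see that it need not go further.

We solve this problem for arbitrary designs and laws, including $p$ proportional to $n$. Theorem 1 gives the interval that every valid procedure must contain, and Theorem 2 gives a procedure that attains it. Theorem 3 gives a closed form under linear models. Theorem 4 shows that i.i.d. sampling and additional labelled data do not remove the obstruction. Theorem 5 finds how much structure does remove it.

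The sharp results concern least squares with a scalar treatment; only Proposition 1 covers general scores. We do not optimize the terms of order $n^{-1/2}$, so the leading constant is determined only when $p\gg\sqrt n$.

## 2 Inferential targets

### 2.1 Conditional parameters

Unit $i$ has fixed attributes $z_i$, which include controls $w_i\in\mathbb R^p$. Its data $V_i=(T_i,Y_i)^\top$ have law $Q_i$, and the units are independent. We write $Q$ for $(Q_1,\dots,Q_n)$ and for the product law.

For a general score $s$, the conditional parameter solves $\sum_iE_{Q_i}s(V_i,z_i;\cdot)=0$. For least squares, our target $\theta(Q)$ is the first coordinate of the minimizer of
$$\sum_{i=1}^nE_{Q_i}(Y_i-\theta T_i-w_i^\top\gamma)^2 .$$

Let $W$ be the matrix of controls, of rank $p<n$. Let $H$ be the projection onto its columns and $M=I-H$. The leverages $h_i=H_{ii}$ sum to $p$. Put $\pi=E_QT$ and $\mu=E_QY$, which are vectors in $\mathbb R^n$. Minimizing over $\gamma$ leaves $\sum_i\operatorname{Var}(Y_i-\theta T_i)+\|M(\mu-\theta\pi)\|^2$. Hence $\theta(Q)=N(Q)/J(Q)$ whenever $J(Q)>0$, where
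$$
\begin{aligned}
N(Q)&=\sum_i\operatorname{Cov}(T_i,Y_i)+\pi^\top M\mu=E_Q(T^\top MY)+\sum_ih_i\operatorname{Cov}(T_i,Y_i),\\
J(Q)&=\sum_i\operatorname{Var}(T_i)+\pi^\top M\pi=E_Q(T^\top MT)+\sum_ih_i\operatorname{Var}(T_i).
\end{aligned}\tag{1}
$$
With $c_t(Q_i)=\operatorname{Cov}_{Q_i}(T_i,Y_i-tT_i)$, the estimating function is
$$\Psi(t;Q)=N(Q)-tJ(Q)=E_Q\{T^\top M(Y-tT)\}+\sum_ih_ic_t(Q_i).\tag{2}$$
The first term on the right has an unbiased estimator. The second depends on covariances within units, and each unit is seen only once.

### 2.2 Related work

*Conditional parameters.* The estimand is studied by Abadie et al. (2014), Buja et al. (2019) and Jin and Rothenhäusler (2024). Abadie et al. (2020) and Gao and Ding (2026) consider fixed controls with a random treatment, as we do. These works fix the dimension. The known impossibility results there concern the variance (Kuchibhotla et al., 2018), whereas ours concern the parameter.

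*Many covariates.* Plug-in estimators can fail when $p\gtrsim\sqrt n$ (Portnoy, 1988). For super-population targets the failure can be repaired by bias correction (Chang et al., 2023; Lin et al., 2024). Chang and Kuchibhotla (2026) reach $p\log^2n=o(n)$ for projection parameters. Cattaneo et al. (2018) and Kline et al. (2020) allow $p\asymp n$ under exact or approximate linearity. We show that no such repair exists for conditional parameters under misspecification.

*Distribution-free lower bounds.* Hiding randomness in a regression function is a device of Robins and Ritov (1997) and Barber (2020). We optimize over what is hidden, and prove that this accounts for the whole obstruction beyond order $n^{-1/2}$. The variance estimation step of Theorem 5 follows ideas of Dicker (2014) and Kong and Valiant (2018).

*Persuasion and duality.* The optimization for one unit is a Bayesian persuasion problem (Kamenica and Gentzkow, 2011). Its covariance version was studied by Rayo and Segal (2010) and Kramkov and Xu (2022). Lemma 1 is a case of known duality (Dworczak and Kolotilin, 2024), and we include a proof. The idea of cross-fitting dual variables, so that validity follows from weak duality, comes from Ji et al. (2023).

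## 3 Conditional inference

### 3.1 Validity and refinements

A possibly randomized interval $\hat C=[\hat\theta_L,\hat\theta_U]$ is *valid* over a model if $Q\{\theta(Q)\in\hat C\}\ge1-\alpha$ for every $Q$ in the model at which $\theta(Q)$ is defined. We fix $\alpha<1/2$. We write $P$ for the product law at which the length is evaluated.

**Proposition 1 (Any score).** *Let $\hat C$ be valid. Draw $Q$ at random from the model, in such a way that its mixture is $P$, and draw the data from $Q$. Then the data have law $P$, and the probability that $\theta(Q)$ is defined and lies outside $\hat C$ is at most $\alpha$.*

This follows by averaging the coverage guarantee. If $Q_i$ is the point mass at the observed $V_i$, then $\theta(Q)$ is the plug-in estimator. So if the model contains $P$ and the point masses, $\hat C$ contains both $\theta(P)$ and the plug-in estimator (when defined) with probability at least $1-2\alpha$. Correcting the bias of that estimator therefore cannot remove it from the length.

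A *refinement* of $P_i$ is a distribution $\Lambda_i$ over laws with $\int Q_i\,d\Lambda_i(Q_i)=P_i$. It describes the law of $V_i$ given some further, unobserved attribute. We write $N(\Lambda)$ and $J(\Lambda)$ for the means of $N(Q)$ and $J(Q)$ when $Q_i\sim\Lambda_i$ independently.

### 3.2 Sharp bounds for the population at hand

In Sections 3.2 and 3.3 the model consists of all product laws with $V_i\in\mathcal S=[-1,1]^2$. Constants $C$ depend only on the number $b\ge1$ below.

**Assumption 1.** $E_P(T^\top MT)\ge n/b^2$.

Define the *identified interval* $[\theta^-,\theta^+]$ at $P$ by
$$\theta^-=\min_\Lambda\frac{N(\Lambda)}{J(\Lambda)},\qquad\theta^+=\max_\Lambda\frac{N(\Lambda)}{J(\Lambda)}.$$
The optimization separates across units. Let
$$\kappa_t(P_i)=\max_{\Lambda_i}\int c_t\,d\Lambda_i,\qquad
\Psi^+(t;P)=E_P\{T^\top M(Y-tT)\}+\sum_ih_i\kappa_t(P_i).\tag{3}$$
Thus $\kappa_t$ is the largest expected conditional covariance that an unobserved attribute can produce. The lower endpoint is obtained by changing the sign of $Y$.

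**Proposition 2.** *Under Assumption 1, $\theta^\pm\in[-b,b]$, and $\theta^+$ is the unique root of $\Psi^+(\cdot;P)$. Let $U_i=Y_i-\theta(P)T_i$, and let primes denote independent copies. Then*
$$\frac1{4n}\sum_ih_iE|(T_i-T_i')(U_i-U_i')|\le\theta^+-\theta^-\le\frac{4b^3p}n.$$

The width is therefore of order $p/n$ when the treatment and the residual are both nondegenerate. In Example 1, $\theta^\pm=\pm p/(2n-p)$ exactly. All proofs are in the supplementary material.

**Theorem 1 (Lower bound).** *Under Assumption 1, every valid interval satisfies, for all $x\in(0,1]$,*
$$P\big([\theta^-+x,\ \theta^+-x]\subset\hat C\big)\ge1-2\alpha-\frac{C}{nx^2}.$$

This is a statement about each law $P$, including correctly specified ones. It is not only a worst-case bound.

### 3.3 An interval that attains the bounds

Let $d$ be the Wasserstein-1 distance on $\mathcal S$ with the $\ell_1$ metric.

**Lemma 1 (Duality).** *Let $L\ge2+4|t|$. Let $\mathcal F_t$ be the set of $L$-Lipschitz functions $f$ on $\mathcal S$ such that $E_{Q_1}f\ge c_t(Q_1)$ for every law $Q_1$ on $\mathcal S$. Then*
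$$\kappa_t(P_1)=\min_{f\in\mathcal F_t}E_{P_1}f .$$
*Both $c_t$ and $\kappa_t$ are $L$-Lipschitz with respect to $d$.*

Each $f\in\mathcal F_t$ turns one observation into a conservative estimate of its own covariance. We learn a good $f$ from other units. Take $L=6b$ and $r=30b(n/\alpha)^{1/2}$, and split the units into fixed folds $\mathcal I_1,\mathcal I_2$. For $\ell=1,2$, proceed as follows.

1. Use the attributes and the data outside $\mathcal I_\ell$ to produce laws $\hat P^{(\ell)}_1,\dots,\hat P^{(\ell)}_n$ on $\mathcal S$. Any learner is allowed.
2. Let $t_\ell$ be the smallest minimizer of $|\Psi^+(t;\hat P^{(\ell)})|$ over $[-b,b]$.
3. For $i\in\mathcal I_\ell$, let $f_i$ minimize $E_{\hat P_i^{(\ell)}}f$ over $\mathcal F_{t_\ell}$.

Define
$$G(t)=T^\top M(Y-tT)+\sum_{\ell=1}^2\sum_{i\in\mathcal I_\ell}h_i\{f_i(V_i)+(t_\ell-t)_+\}+r(3+|t|).\tag{4}$$
If $T^\top MT\le r$, report $\mathbb R$. Otherwise $G$ decreases strictly from $+\infty$ to $-\infty$, and $\hat\theta_U$ is its root. To obtain $\hat\theta_L$, apply steps 2 and 3 and (4) with the sign of $Y$ reversed, and negate the root.

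With $d_{i\ell}=d(\hat P_i^{(\ell)},P_i)$, the error of the learner is
$$e_n=\max_\ell\Big\{\Big(\frac1n\sum_id_{i\ell}^2\Big)^{1/2}+\frac1p\sum_ih_id_{i\ell}\Big\}.$$

**Theorem 2 (Validity and attainment).** *This interval is valid for every $n$, every design and every learner. If $P$ satisfies Assumption 1, $\eta\in(0,\alpha]$ and $n\ge C/\eta$, then with $P$-probability at least $1-\eta$,*
$$\hat C\subset[\theta^--\varepsilon,\ \theta^++\varepsilon],\qquad\varepsilon=C\Big\{\frac1{\sqrt{n\eta}}+\frac pn\,e_n\Big\}.$$

For any given $P$, the learner that always outputs $P$ has $e_n=0$. Theorem 1 is therefore sharp at every law and every design, up to $O(n^{-1/2})$. One data-driven procedure attains it wherever its learner is consistent.

**Corollary 1.** *Suppose $b$ is fixed, Assumption 1 holds, $p/\sqrt n\to\infty$, $\theta^+-\theta^-\asymp p/n$ and $e_n=o_P(1)$. Then our interval has length at most $\{1+o_P(1)\}(\theta^+-\theta^-)$. Every valid interval has length at least $\{1-o(1)\}(\theta^+-\theta^-)$ with probability at least $1-2\alpha-o(1)$.*

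**Remark 1.** Our interval is also valid for the parameter that conditions on any further unobserved attributes, provided the units remain independent given them. Jin and Rothenhäusler (2024) suggested that such inference may be unavoidably conservative. Here the same width is already forced by validity given the observed attributes.

**Remark 2.** The obstruction concerns observational data. If $\pi$ is known, as in a randomized experiment, then $(T_i-\pi_i)Y_i$ and $(T_i-\pi_i)T_i$ estimate the covariances in (1) without bias.

### 3.4 A closed form under linear models

When $p\asymp n$, even linear conditional means cannot in general be learned consistently. The following interval needs no learner and allows unbounded data. Its model $\mathcal Q_K$ consists of the product laws with
$$E\|V_i-EV_i\|^4\le K^4,\qquad\|M\pi\|^2+\|M\mu\|^2\le K^2n.$$

Suppose $\bar h=\max_ih_i<1$. Choose $\lambda_i\ge0$ such that $R=M\operatorname{diag}(\lambda)M$ has $R_{ii}\ge h_i$, and put $v=\operatorname{tr}R$. Two such choices are
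$$\lambda_i=\frac{h_i}{(1-h_i)^2},\quad v=\sum_i\frac{h_i}{1-h_i};\qquad\text{or}\qquad\lambda_i=\frac{\bar h}{1-\bar h},\quad v=\frac{(n-p)\bar h}{1-\bar h}.$$
We use the one with the smaller $v$. Let $V$ be the $n\times2$ matrix $(T,Y)$, and let $r'=12(1+\max_i\lambda_i)K^2(n/\alpha)^{1/2}$. With $\Gamma$ ranging over symmetric $2\times2$ matrices, define the interval
$$\hat C=\Big\{\frac{\Gamma_{12}}{\Gamma_{11}}:\ V^\top MV-r'I\preceq\Gamma\preceq V^\top(M+R)V+r'I,\ \Gamma_{11}>0\Big\}.\tag{5}$$

**Theorem 3 (Linear models).** *The interval (5) is valid over $\mathcal Q_K$. Suppose that $\bar h$ stays bounded away from one. Let $P\in\mathcal Q_K$ have means linear in $w_i$ and a fixed covariance $\Sigma\succ0$ common to all units. Put*
$$\beta=\frac{\Sigma_{12}}{\Sigma_{11}},\qquad\omega=\frac{\sqrt{\det\Sigma}}{\Sigma_{11}},\qquad\varphi(v)=\frac v{2\sqrt{(n-p)(n-p+v)}}.$$

*(a) The interval (5) lies within $\omega\varphi(v)+O_P(n^{-1/2})$ of $\beta$.*

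*(b) Suppose $P$ is Gaussian, $K^2\ge2\operatorname{tr}\Sigma$ and $\sqrt n\,x_n\to\infty$. With probability at least $1-2\alpha-o(1)$, any interval valid over $\mathcal Q_K$ contains all points within $\omega\varphi(p)-x_n$ of $\beta$.*

If $\bar h\to0$ or $n\bar h/p\to1$, then $v/p\to1$. For $p\gg\sqrt n$ the two bounds then match, simultaneously for all values of the linear coefficients. The shortest half-length is asymptotic to
$$\frac{\omega\,p}{2\sqrt{n(n-p)}}.$$
The conventional standard error is $\omega/\sqrt{n-p}$, so this is $p/(2\sqrt n)$ standard errors. For $n=10{,}000$ and $p=1{,}000$ it is five. For unbalanced designs with large leverages, Theorem 3 leaves a gap in the constant.

### 3.5 I.i.d. attributes and transductive inference

Jin and Rothenhäusler (2024) use i.i.d. attributes to estimate conditional variances, and they transfer inference to a new population with no additional variance from its size. We now examine both devices.

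Let $Z_1,\dots,Z_n$ be i.i.d. from an atomless law $\nu$ on a standard Borel space. Let $w_i=w(Z_i)$, and let $V_i$ given $Z_i$ follow a kernel $P(\cdot\mid Z_i)$ on $\mathcal S$. We also observe $n'$ independent source units with the same kernel, whose attributes follow an atomless law $\nu'$. The target $\theta_n^{\rm cond}$ and the endpoints $\theta^\pm$ are computed from the first $n$ units, given their attributes.

**Theorem 4.** *Let $\hat C$ depend on all these data and on $\nu,\nu'$. Suppose that, for every kernel, the marginal probability that $\theta_n^{\rm cond}$ is defined and lies outside $\hat C$ is at most $\alpha$. Then for every kernel, every $n'$, $|t|\le2b$ and $x>0$,*
$$\operatorname{pr}\big\{\hat\theta_U\le t,\ \ \theta^+\ge t+x,\ \ E(T^\top MT\mid Z_{1:n})\ge n/b^2\big\}\le\alpha+\frac C{nx^2}.$$
*The symmetric statement holds for $\hat\theta_L$.*

Only marginal coverage is assumed, so the bound also applies to conditionally valid intervals. Taking the $n$ units as the new population shows that transfer carries a price of order $p/n$. This is so however large the source sample is, and even if the new responses are revealed.

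The proof uses rough regression functions, but low-order interactions already cause the same difficulty. Let $\mathcal M_k$ be the model in which $Z=w$ is uniform on $\{-1,1\}^p$ and $V\mid w\sim N(m(w),\Sigma)$. Here $m$ is a polynomial of degree at most $k$, $E\|m(w)\|^2\le1$, and $I/2\preceq\Sigma\preceq2I$. There are no source units.

**Theorem 5 (Minimax rate).** *Fix $k\ge1$, let $k\le p\le n/2$, and put*
$$\rho_n=\frac1{\sqrt n}+\frac pn\min\Big(1,\frac{p^{k/2}}n\Big).$$

*(a) Some estimator of $\theta_n^{\rm cond}$ has error $O_P(\rho_n)$ uniformly over $\mathcal M_k$.*

*(b) There is $c_k>0$ such that, for large $n$, every estimator has error at least $c_k\rho_n$ with probability at least $1/3$ at some law in $\mathcal M_k$.*

*(c) The super-population coefficient can be estimated with error $O_P(n^{-1/2})$ uniformly over $\mathcal M_k$.*

Root-$n$ estimation of the conditional parameter is thus possible exactly in the following ranges.

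| Degree $k$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| Range of $p$ | all $p\le n/2$ | $O(n^{3/4})$ | $O(n^{3/5})$ | $O(n^{1/2})$ |

When $p\asymp n$, two-way interactions already rule out uniformly consistent estimation.

# Supplementary material

## A Proofs for main results

Lemmas 2 and 3 are in Section B.

### A.1 Proof of Proposition 2 and Example 1

The refinements of $P_i$ form a weakly compact convex set. By (1), $N(\Lambda)$ and $J(\Lambda)$ are continuous and affine in $\Lambda$, and $n/b^2\le J(\Lambda)\le n$. So the extrema are attained. Cauchy–Schwarz gives $|N(Q)|\le\{nJ(Q)\}^{1/2}$. By Jensen's inequality the same holds for $\Lambda$, so $|\theta^\pm|\le b$.

By (2), $\Psi^+(t)=\max_\Lambda\{N(\Lambda)-tJ(\Lambda)\}$. Define $\Psi^-$ with the minimum. Then $\Psi^\pm(\theta^\pm)=0$, and for $s<t$,
$$(t-s)n/b^2\le\Psi^\pm(s)-\Psi^\pm(t)\le(t-s)n.\tag{6}$$

Take $t=\theta(P)$, which lies in $[\theta^-,\theta^+]$. By (6), $\Psi^+(t)-\Psi^-(t)$ lies between $(\theta^+-\theta^-)n/b^2$ and $(\theta^+-\theta^-)n$. It is at most $4bp$, because $|c_t|\le2b$. This proves the upper bound on the width.

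For the lower bound, draw $V_i,V_i'$ independently from $P_i$. The uniform law on these two points has $c_t=D_i/4$, where $D_i=(T_i-T_i')(U_i-U_i')$. Output this law if $D_i>0$. Otherwise output the point mass at one of the two points, chosen at random. This is a refinement with value $E(D_i)_+/4$. The opposite rule has value $-E(D_i)_-/4$. Hence $\Psi^+(t)-\Psi^-(t)\ge\sum_ih_iE|D_i|/4$. ∎

In Example 1, refinements use only laws on the four corners. For such a law, with masses $q_{\pm\pm}$, and for $t\in[0,1]$,
$$c_t\le4(1-t)q_{++}q_{--}\le(1-t)(q_{++}+q_{--}).$$
So $\kappa_t\le(1-t)/2$, and the second hospital attains this. Thus $\Psi^+(t)=-(n-p)t+p(1-t)/2$, whose root is $p/(2n-p)$.

### A.2 Proof of Theorem 1

Fix $|t|\le2b$ with $\theta^+\ge t+x$. Choose $\Lambda_i$ attaining $\kappa_t(P_i)$, and draw $Q_i\sim\Lambda_i$ independently. By (2) and (6),
$$E\Psi(t;Q)=\Psi^+(t;P)\ge xn/b^2.$$
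By (1), $\Psi(t;Q)=\sum_ic_t(Q_i)+\pi^\top M\mu-t\pi^\top M\pi$. Here the pairs $(\pi_i,\mu_i)\in\mathcal S$ are random and independent. Lemma 2 bounds the standard deviation of $\Psi(t;Q)$ by $7(1+2b)\sqrt n$. Chebyshev's inequality gives
$$\operatorname{pr}\{\Psi(t;Q)\le0\}\le C/(nx^2).\tag{7}$$

If $J(Q)=0$ then $N(Q)=0$. So $\Psi(t;Q)>0$ implies that $\theta(Q)$ is defined and exceeds $t$. Proposition 1 now gives $P(\hat\theta_U\le t)\le\alpha+C/(nx^2)$. Take $t=\theta^+-x$, repeat with the sign of $Y$ reversed, and add the two bounds. ∎

### A.3 Proof of Theorem 2

*Validity.* Fix $Q$. Given the other fold and any randomness of the learner, the variables $f_i(V_i)$, $i\in\mathcal I_\ell$, are independent. Each has range at most $4L$. So their sum weighted by $h_i$ has conditional standard deviation at most $2L\sqrt n=12b\sqrt n$. There are four such sums, two for each endpoint. By Lemma 2, $T^\top MY$ and $T^\top MT$ have standard deviation at most $6\sqrt n$.

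By Chebyshev's inequality, with probability at least $1-\alpha$, all six statistics are within $r$ of their means (conditional means for the four sums). Since $0\le\operatorname{Var}(T_i)\le1$, we have, for $i\in\mathcal I_\ell$ and all $t$,
$$c_t(Q_i)\le c_{t_\ell}(Q_i)+(t_\ell-t)_+\le E_{Q_i}f_i+(t_\ell-t)_+.$$
On this event, (2) and (4) give $\Psi(t;Q)\le G(t)$ for all $t$. Thus $G\{\theta(Q)\}\ge0$, and $\theta(Q)\le\hat\theta_U$. The lower endpoint is symmetric.

*The pilot values.* We can write
$$\Psi^+(t;P)=\pi^\top M(\mu-t\pi)+\sum_i\{(1-h_i)c_t(P_i)+h_i\kappa_t(P_i)\}.$$
Let $|t|\le b$ and replace $P$ by $\hat P^{(\ell)}$. The first term changes by at most $3bne_n$, by Cauchy–Schwarz. The sum changes by at most $6bne_n$, by Lemma 1.

Since $\Psi^+(\theta^+;P)=0$, the definition of $t_\ell$ gives $|\Psi^+(t_\ell;\hat P^{(\ell)})|\le9bne_n$. Hence $|\Psi^+(t_\ell;P)|\le18bne_n$, and (6) yields $|t_\ell-\theta^+|\le18b^3e_n$.

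*Length.* By Lemma 1 and the bound $|\kappa_s-\kappa_t|\le|s-t|$,
$$E_{P_i}f_i\le\kappa_{t_\ell}(\hat P_i^{(\ell)})+Ld_{i\ell}\le\kappa_{\theta^+}(P_i)+|t_\ell-\theta^+|+2Ld_{i\ell}.$$
With probability at least $1-\eta$, the six statistics are within $r_\eta=30b(n/\eta)^{1/2}\ge r$ of their means. On this event,
$$G(\theta^+)\le\Psi^+(\theta^+;P)+2(3+b)r_\eta+Cpe_n=2(3+b)r_\eta+Cpe_n.$$
Moreover, $G$ decreases at rate at least $T^\top MT-r\ge n/b^2-2r_\eta$. This is at least $n/(2b^2)$ when $n\ge C/\eta$. Hence $\hat\theta_U\le\theta^++\varepsilon$, and the lower endpoint is symmetric. ∎

Corollary 1 follows by taking $n^{-1/2}\ll x\ll p/n$ in Theorem 1 and letting $\eta\to0$ slowly in Theorem 2.

### A.4 Proof of Theorem 3

*Validity.* Let $m=(\pi,\mu)$, and let $\Sigma_i$ be the covariance of $V_i$. Then $\theta(Q)=\Gamma_{12}/\Gamma_{11}$ for
$$\Gamma=m^\top Mm+\sum_i\Sigma_i=E(V^\top MV)+\sum_ih_i\Sigma_i.\tag{8}$$
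Since $R\succeq0$ and $R_{ii}\ge h_i$,
$$E(V^\top RV)=m^\top Rm+\sum_iR_{ii}\Sigma_i\succeq\sum_ih_i\Sigma_i.$$
Therefore $E(V^\top MV)\preceq\Gamma\preceq E\{V^\top(M+R)V\}$.

Let $A$ be $M$ or $M+R$. Then $A=AM$ and $\|A\|_{\rm op}\le1+\max_i\lambda_i$. By Lemma 2, each entry of $V^\top AV$ has standard deviation at most $4(1+\max_i\lambda_i)K^2\sqrt n$. So $\|V^\top AV-EV^\top AV\|_F>r'$ has probability at most $\alpha/2$. This proves validity.

*Part (a).* Write $\Sigma=FF^\top$, with $F$ lower triangular with positive diagonal. If $\Gamma=F\tilde\Gamma F^\top$, then
$$\Gamma_{12}/\Gamma_{11}=\beta+\omega\,\tilde\Gamma_{12}/\tilde\Gamma_{11}.\tag{9}$$
Under $P$ we have $Mm=0$, the $\lambda_i$ are bounded, and $n-p\ge n(1-\bar h)$. The two matrix bounds in (5) are therefore $(n-p)\Sigma+O_P(\sqrt n)$ and $(n-p+v)\Sigma+O_P(\sqrt n)$. Every admissible $\tilde\Gamma$ has eigenvalues between $n-p-O_P(\sqrt n)$ and $n-p+v+O_P(\sqrt n)$. Lemma 3 and (9) give the claim.

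*Part (b).* Write $V_i=m_i+F\xi_i$ with $\xi_i\sim N(0,I)$. Let $u=(\cos\phi,\sin\phi)^\top$ with $\tan\phi=\pm\{n/(n-p)\}^{1/2}$, and let $u_\perp$ be a unit vector orthogonal to $u$. Let $Q_i$ be the law of $V_i$ given $\zeta_i=u_\perp^\top\xi_i$. Then (8) gives
$$\tilde\Gamma=n\,uu^\top+(\zeta^\top M\zeta)\,u_\perp u_\perp^\top,\qquad\zeta^\top M\zeta\sim\chi^2_{n-p}.$$
If $\zeta^\top M\zeta$ is replaced by $n-p$, then
$$\frac{\tilde\Gamma_{12}}{\tilde\Gamma_{11}}=\frac{p\tan\phi}{n+(n-p)\tan^2\phi}=\pm\varphi(p).$$
So $\theta(Q)=\beta\pm\omega\varphi(p)+O_P(n^{-1/2})$.

The centred fourth moments under $Q$ are at most $3(\operatorname{tr}\Sigma)^2\le K^4$. Also $\|M\pi\|^2+\|M\mu\|^2\le(\zeta^\top M\zeta)\operatorname{tr}\Sigma$ under $Q$. Hence $Q\in\mathcal Q_K$ with probability tending to one. Averaging the coverage guarantee over $\zeta$, once for each sign, completes the proof. ∎

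### A.5 Proof of Theorem 4

Fix $t$. By Lemma 1, $\kappa_t$ is continuous. So the set of refinements attaining it is nonempty and compact, with closed graph, and it admits a Borel selection. Represent the selected refinement of $P(\cdot\mid z)$ as the law of $Q(z,u)$, where $Q$ is jointly measurable and $u$ is uniform on $[0,1]$.

Partition the attribute space into finitely many cells, each of mass at most $\epsilon$ under both $\nu$ and $\nu'$. Give each cell $a$ an independent uniform seed $u_a$. For every value of the seeds, $z\mapsto Q(z,u_{a(z)})$ is a kernel. So the noncoverage probability, averaged over the seeds, is at most $\alpha$.

With probability at least $1-(n+n')^2\epsilon$, all units lie in different cells. On that event, the attributes, conditional laws and data are distributed as in the experiment where each unit has its own seed. That experiment does not depend on $\epsilon$, so its noncoverage probability is at most $\alpha$. Its observations have the law generated by the original kernel. Apply (7) conditionally on the attributes, on the event that $\theta^+\ge t+x$ and Assumption 1 holds. The proof of (7) does not use the rank of $W$, so the claim follows. ∎

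### A.6 Proof of Theorem 5

Constants here depend on $k$. Write $\chi_S(w)=\prod_{j\in S}w_j$ and $p_W=\operatorname{rank}W$. We use Bonami's lemma: a polynomial $f$ of degree at most $k$ on the uniform cube satisfies $Ef^4\le9^k(Ef^2)^2$ (O'Donnell, 2014, Chapter 9). In particular, $E\|V_i\|^4\le C$.

*Part (a).* Let $\mathcal K(w,w')=\sum_{|S|\le k}\chi_S(w)\chi_S(w')$ and
$$\tilde\Sigma=\frac1n\sum_iV_iV_i^\top-\frac1{n(n-1)}\sum_{i\ne j}\mathcal K(w_i,w_j)V_iV_j^\top.\tag{10}$$
Since $E\{\mathcal K(w_1,w_2)V_2\mid w_1\}=m(w_1)$, this is unbiased for $\Sigma$. The first Hoeffding projection of the second term has bounded variance. Its kernel has second moment at most
$$\{E\mathcal K(w_1,w_2)^4\}^{1/2}E\|V_1\|^4\le Cp^k.$$
Here we used Bonami's lemma for the coordinatewise product of $w_1$ and $w_2$, which is uniform. Thus $E\|\tilde\Sigma-\Sigma\|_F^2\le C(1/n+p^k/n^2)$.

Let $\hat\Sigma$ be the Frobenius projection of $\tilde\Sigma$ onto $\{I/2\preceq\Sigma\preceq2I\}$. Its error is bounded, and is no larger than that of $\tilde\Sigma$. By (8), $\Gamma=E(V^\top MV\mid W)+p_W\Sigma$. Put $\hat\Gamma=V^\top MV+p_W\hat\Sigma$. Since $\sum_i\|m(w_i)\|^2=O_P(n)$, Lemma 2 gives $\hat\Gamma-\Gamma=O_P(n\rho_n)$.

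Finally, $\Gamma_{11}\ge n/2$, $\Gamma_{12}=O_P(n)$ and $\hat\Gamma_{11}\ge T^\top MT\ge n/4-O_P(\sqrt n)$. So $\hat\Gamma_{12}/\hat\Gamma_{11}$ has error $O_P(\rho_n)$.

*Part (c).* The super-population coefficient is $\Gamma^0_{12}/\Gamma^0_{11}$, where
$$\Gamma^0=EV_1V_1^\top-\sum_jE(V_1w_{1j})E(V_1w_{1j})^\top\succeq I/2 .$$
Use (10) with the kernel $w^\top w'$. The same calculation shows that it is unbiased for $\Gamma^0$, with mean squared error $O(1/n+p/n^2)=O(1/n)$.

*Part (b).* For a symmetric matrix $D\succeq-I/2$, the inequality $x-\log(1+x)\le x^2$ on $[-1/2,\infty)$ gives
$$\mathrm{KL}\{N(0,I+D)\,\|\,N(0,I)\}\le\|D\|_F^2/2.\tag{11}$$
The null law has $m=0$ and $\Sigma=I$, so that $\theta_n^{\rm cond}=0$. Put $B=\binom pk\asymp p^k$ and $\tau=\min(1,\sqrt B/n)/10$. Then $\rho_n\asymp n^{-1/2}+\tau p/n$.

Suppose first that $\tau p\le20\sqrt n$. Change $\Sigma_{12}$ to $1/(10\sqrt n)$, which becomes the value of the target. By (11), the divergence of the sample is at most $1/100$. Pinsker's inequality and the two-point argument prove the claim.

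Suppose next that $\tau p>20\sqrt n$. Let $u=(1,1)^\top/\sqrt2$, and take the prior
$$m(w)=\sqrt\tau\,g(w)u,\qquad\Sigma=I-\tau uu^\top,\qquad g=B^{-1/2}\sum_{|S|=k}\zeta_S\chi_S,$$
with independent standard normal $\zeta_S$. By Markov's inequality, this law is in $\mathcal M_k$ with probability at least $0.9$.

Given $W$, the vector $g=(g(w_i))_i$ is $N(0,\Phi)$, where $\Phi_{ii}=1$ and $E\Phi_{ij}^2=1/B$ for $i\ne j$. Thus $Vu\sim N\{0,I+\tau(\Phi-I)\}$. The orthogonal component of $V$ is independent of it and standard normal. By (11), the divergence of the mixture from the null is at most $\tau^2n^2/(2B)\le1/200$. So their total variation distance is at most $0.05$.

The case assumption gives $n\le p^2/400$ and
$$E\|\Phi-I\|_F^2\le n^2/B\le1/(100\tau^2)\le p/400.$$
Since $\operatorname{tr}(\Phi-I)=0$,
$$g^\top Mg-(n-p_W)=\{g^\top Mg-\operatorname{tr}(M\Phi)\}-\operatorname{tr}\{H(\Phi-I)\}.$$
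The first term on the right is centred given $W$. So the second moment of the left side is at most
$$2E\|\Phi\|_F^2+pE\|\Phi-I\|_F^2\le5p^2/400.$$
A subspace of dimension $j$ contains at most $2^j$ sign vectors, so $\operatorname{pr}(p_W<p)\le2^{p-n}$. By Chebyshev's inequality, $n-g^\top Mg\ge p/2$ with probability at least $0.9$ for large $n$. On that event, (8) gives
$$\Gamma=nI-\tau(n-g^\top Mg)uu^\top,\qquad\text{and hence}\qquad\theta_n^{\rm cond}\le-\frac{\tau p}{4n}.$$

Let $q$ be the supremum over $\mathcal M_k$ of the probability that a given estimator errs by at least $\tau p/(8n)$. Under the mixture, the estimator has absolute value below $\tau p/(8n)$ with probability at least $1-q-0.05$. Removing the two exceptional events above gives $q\ge1-q-0.25$. So $q\ge3/8$. ∎

## B Auxiliary results

**Proof of Lemma 1.** On $\mathcal S$, the function $TY$ is $1$-Lipschitz and $T^2$ is $2$-Lipschitz. The same bounds hold for $(ET)(EY)$ and $(ET)^2$ with respect to $d$. So $c_t$ is $(2+4|t|)$-Lipschitz. Integrating the constraint against a refinement gives $\kappa_t(P_1)\le E_{P_1}f$ for every $f\in\mathcal F_t$.

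Conversely, $\kappa_t$ is concave and majorizes $c_t$. It is upper semicontinuous by compactness. By the Hahn–Banach theorem, it is the infimum of its majorants of the form $Q_1\mapsto E_{Q_1}f$ with $f$ continuous.

Given such an $f$, put
$$\tilde f(v)=\min_{v'\in\mathcal S}\{f(v')+L\|v-v'\|_1\}.$$
This function is $L$-Lipschitz and at most $f$. Let $Q_1'$ be the image of $Q_1$ under a measurable choice of the minimizer. Then
$$E_{Q_1}\tilde f\ge E_{Q_1'}f+Ld(Q_1,Q_1')\ge c_t(Q_1')+Ld(Q_1,Q_1')\ge c_t(Q_1).$$
So $\tilde f\in\mathcal F_t$, which proves the formula with an infimum.

Point masses show that all members of $\mathcal F_t$ are nonnegative, so the Arzelà–Ascoli theorem gives a minimizer. As a minimum of $L$-Lipschitz functionals, $\kappa_t$ is $L$-Lipschitz. The set of minimizers has closed graph in $(t,P_1)$ and lies in a fixed compact set. Hence the functions in step 3 of Section 3.3 can be chosen measurably. ∎

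**Lemma 2.** *Let $(x_i,y_i)$ be independent pairs whose coordinates have centred fourth moments at most $K^4$. For a symmetric matrix $A$,*
$$\operatorname{sd}(x^\top Ay)\le K(\|A\,Ex\|+\|A\,Ey\|)+\sqrt2K^2\|A\|_F.$$
*If the pairs lie in $\mathcal S$ and $A$ is an orthogonal projection, then $\operatorname{sd}(x^\top Ay)\le6\sqrt n$.*

*Proof.* Let $\tilde x,\tilde y$ be the centred vectors. The two linear terms contribute at most $K(\|A\,Ex\|+\|A\,Ey\|)$ to the standard deviation. The remaining term is
$$\sum_iA_{ii}(\tilde x_i\tilde y_i-E\tilde x_i\tilde y_i)+\sum_{i<j}A_{ij}(\tilde x_i\tilde y_j+\tilde x_j\tilde y_i).$$
Its summands are uncorrelated, with variances at most $K^4A_{ii}^2$ and $4K^4A_{ij}^2$. On $\mathcal S$ we may take $K=\sqrt2$, which gives $4\sqrt{2n}\le6\sqrt n$. ∎

**Lemma 3 (A form of Wielandt's inequality).** *If a symmetric $2\times2$ matrix $\Gamma$ has eigenvalues in $[a,a']$ with $a>0$, then*
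$$\frac{|\Gamma_{12}|}{\Gamma_{11}}\le\frac{a'-a}{2\sqrt{aa'}}.$$

*Proof.* The $(1,1)$ entry of $(\Gamma-aI)(a'I-\Gamma)\succeq0$ gives $\Gamma_{12}^2\le(\Gamma_{11}-a)(a'-\Gamma_{11})$. With $y=1/\Gamma_{11}$, the squared ratio is therefore at most $(1-ay)(a'y-1)$. The maximum of this quadratic is $(a'-a)^2/(4aa')$. ∎
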